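# Faster Left Kan Extensions into Fixed Groupoids, with a Matching Treewidth Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the cost of computing a finite left Kan extension with the resources used by the best chase for it. Fix a functor whose target presentation has an inverse for every arrow on a directed cycle; coset enumeration in a fixed group is the main case. We give an algorithm that takes time $2^{O(\tau\log\tau)}$ when some terminating chase keeps its non-input rows within treewidth $\tau$, and time $2^{O(\sqrt{\sigma\log\sigma})}$ when some terminating chase never holds more than $\sigma$ non-input rows. Both bounds omit a polynomial in the input and output sizes. We then construct a fixed group for which the first bound is optimal, up to the constant in the exponent, among all deterministic algorithms and with no complexity assumption. For the same group, the parallel chase can need a number of rows doubly exponential in $\tau$, and lowering the square root to a smaller power would solve 3-SAT with $M$ clauses in time $2^{O(M^{1-\varepsilon})}$.

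**Keywords:** Left Kan extensions · the Chase · Coset enumeration · Treewidth · Small cancellation · Lower bounds

## 1 Introduction

*Left Kan extensions* describe many enumeration problems, including the cosets of a subgroup, the elements of a presented monoid, and the result of moving a database to a new schema. Given a functor $F:C\to D$ between finitely presented categories and a finite instance $I:C\to\mathsf{Set}$, the task is to compute $\Sigma_F(I):D\to\mathsf{Set}$ when it is finite.

Meyers, Spivak and Wisnesky [14] showed that the chase solves this task, and they obtained a fast implementation by firing all triggers in parallel. In this paper we ask how far their algorithm can be improved in the worst case, when $F$ is fixed and the cycles of $D$ are invertible.

### 1.1 Motivation

In general, no computable function of the input and output sizes bounds the running time, since such a bound would decide whether a presented group is trivial. A natural yardstick is instead the *best chase* for the given input. Coset enumeration strategies have long been compared by how many cosets they hold at once and how many they define in total [7].

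If some chase holds at most $\sigma$ new rows at a time, the parallel chase creates $2^{O(\sigma)}$ rows per input element (Proposition 1). We want to know whether this loss is real, and whether another algorithm can avoid it without being told which chase is good.

### 1.2 Related Work

Left Kan algorithms [5, 8, 14] descend from the procedure of Todd and Coxeter [20]. The closest complexity analysis we know is Birget's [3]. He studies the radius that the procedure must reach to solve a word problem, using a folded ball of exponential size. Proposition 1 is the same kind of argument. We know of no earlier bound for arbitrary fixed groups that is subexponential in $\sigma$.

Bounded treewidth is a familiar source of decidability for the chase [2, 6], and the idea of chasing small patterns once and reusing the results comes from guarded rules [6]. Our setting differs in three ways:

1. The equations are arbitrary and need not be guarded.
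2. Only one unknown chase is assumed to be narrow, and the input may have any treewidth.
3. Merges change the shape of the table, so the tree decompositions at different times need not be compatible.

Several other ideas are borrowed. The square root comes from a thin-cut argument like Paterson's for one-tape machines [15]. Lemma 4 is a variant of the connectedness of minimal cutsets in finitely presented groups [1, 19], and Lemma 2 is the usual bramble argument [17]. Our relators are modelled on those of Rips [16]. That $m$ pointer cells can hold about $m\log m$ bits is due to van Emde Boas [11]. Groups that simulate nondeterministic time, with cost measured by area, were built in [4].

### 1.3 Contributions

In this paper, we:

- give a left Kan algorithm for fixed schemas with invertible cycles, whose exponent is $O(\tau\log\tau)$ in the treewidth of the best chase and $O(\sqrt{\sigma\log\sigma})$ in its space; and,
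- prove unconditionally that the first exponent is optimal up to a constant factor for one fixed group; and,
- exhibit inputs for that group on which the parallel chase takes doubly exponential time and our algorithm takes singly exponential time; and,
- reduce 3-SAT to inputs with chases of quadratic length, which gives a conditional limit on improving the square root.

### 1.4 Outline

Section 2 defines the measures and states the results. Section 3 studies the shape of a chase over a groupoid. Section 4 gives the algorithm, and Section 5 proves the lower bounds. Section 6 lists what remains open.

### 1.5 Review of the Chase

We use the form of the chase in [14, Section 4], and we write paths from left to right. A *table* is a set of *rows*, each typed by an object of $D$, with edges labelled by generating arrows. The initial table has no edges and one *input row* $(c,u)$ of type $Fc$ for each $u\in I(c)$. There are two kinds of step.

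- A *tgd step* takes a row with no outgoing $x$-edge and adds an $x$-edge to a fresh row.
- An *egd step* merges two rows. They are the targets of two equally labelled edges from one row, or the ends of two paths from one row that spell an equation of $D$, or the ends of an *input equation* $(c,u)\cdot F(f)=(c',I(f)(u))$ for a generating arrow $f:c\to c'$.

A row merged with an input row counts as an input row. A *chase* is a sequence of single steps from the initial table. It *terminates* if no step changes its last table, and that table is then $\Sigma_F(I)$ [14].

A round of the *parallel chase* performs all available tgd steps and then egd steps until none applies. The parallel chase terminates whenever $\Sigma_F(I)$ is finite [14]. Let $B_j$ be its table after $j$ rounds. Two facts follow by induction on $j$. Every path of length at most $j$ can be followed in $B_j$ from the input rows. Also, $B_j$ maps to every table under the input rows that has this property and satisfies the egds.

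## 2 Measuring a Left Kan Extension by Its Best Chase

### 2.1 Running Example

Let $G$ be a finite group presentation, viewed as a one-object category with generators $z,\bar z$ for each letter $z$. Let $C$ be the free category with an object $V$ and, for each letter, an object $E_z$ and arrows $\mathrm{src}_z,\mathrm{tgt}_z:E_z\to V$. Define $F_G:C\to G$ by $\mathrm{src}_z\mapsto\mathrm{id}$ and $\mathrm{tgt}_z\mapsto z$.

An instance is then a labelled graph, and its left Kan extension is the free $G$-set on that graph. For a connected graph, this is the coset space of the subgroup spelled by the closed paths at a base point.

### 2.2 Three Measures

Write $n$ for the number of elements of $I$ and $N$ for the number of rows of $\Sigma_F(I)$. Logarithms are to base 2 and are read as at least 1.

**Definition 1.** Suppose $\Sigma_F(I)$ is finite. Minimizing separately over all terminating chases, let

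- $\lambda$ be the least total number of rows created;
- $\sigma$ be the least bound on the number of non-input rows in each table;
- $\tau$ be the least bound on the treewidth of the undirected graph induced by the non-input rows of each table.

Thus $\tau\le\sigma\le\lambda$ and $N\le n+\sigma$.

**Proposition 1.** If $D$ has at most $k$ generating arrows, where $k\ge2$, the parallel chase stops within $\sigma+1$ rounds and creates $O(nk^{\sigma+1})$ rows.

*Proof.* Take a chase attaining $\sigma$. Every row in each of its tables ends a path of length at most $\sigma$ from an input row. The image of such a row in $B_{\sigma+1}$ has all its edges. So, by induction on the steps, each table maps to $B_{\sigma+1}$. The image of the last table contains the input rows and is closed under all arrows, so it is all of $B_{\sigma+1}$. Finally, round $j$ creates at most $nk^j$ rows. ∎

### 2.3 Summary of New Results

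A presentation has *invertible cycles* if the generating arrows that lie on directed cycles come in pairs $x,\bar x$, with equations $x\bar x=\mathrm{id}$ and $\bar xx=\mathrm{id}$. This covers groups, groupoids and acyclic schemas. A *left Kan algorithm* for $F$ is a deterministic algorithm that outputs $\Sigma_F(I)$ when it is finite and never outputs a wrong table.

**Theorem 1.** Fix a finitely presented $F:C\to D$, where $D$ has invertible cycles. There is a left Kan algorithm for $F$ that, whenever the output is finite, runs in time
$$2^{O(\min\{\tau\log\tau,\ \sqrt{\sigma\log\sigma}\})}\,(n+N)^{O(1)}.$$
It is not given $\tau$ or $\sigma$.

**Theorem 2.** There is a finite $C'(1/8)$ group presentation $G$ for which the following hold.

(a) For some $c>0$, no left Kan algorithm for $F_G$ runs in time $2^{c\tau\log\tau}n^{O(1)}$ on all inputs with $N=1$.

(b) For all large $\nu$ there is an input with $n=O(\nu)$, $N=1$, $\tau=O(\nu/\log\nu)$ and $\lambda=O(\nu2^\nu)$ on which the parallel chase creates $2^{\Omega(2^\nu)}$ rows.

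(c) Let $\gamma>0$. If a left Kan algorithm for $F_G$ runs in time $2^{O(\lambda^\gamma)}n^{O(1)}$ on all inputs with $N=1$, then 3-SAT with $M$ clauses can be decided in time $2^{O(M^{2\gamma})}$. If it runs in time $(\lambda+n)^{O(1)}$ on those inputs, then $\mathrm P=\mathrm{NP}$.

By (b), the parallel chase can need $2^{\Omega(\lambda/\log\lambda)}$ rows, so Proposition 1 is nearly sharp. On the same inputs, Theorem 1 gives time $2^{O(\nu)}$.

Part (c) also holds with $\sigma$ in place of $\lambda$, since $\sigma\le\lambda$. We state it as a reduction and do not assume the exponential time hypothesis, because subexponential algorithms have recently been announced for exact-one hitting set [10] and for nondeterministic time [18].

## 3 Chases on Groupoids

In this section we:

- reduce the problem to derivations of graphs over a groupoid (Section 3.1); and,
- show that the minimal cuts of these graphs are connected (Section 3.2); and,
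- find small cuts at bounded depth (Section 3.3).

### 3.1 Graphs and Derivations

Order the strongly connected components of the quiver of $D$ so that arrows go forward. We compute $\Sigma_F(I)$ one component at a time. Fix a component $E$, assume that the output over the earlier components is known, and let $S$ be the output over $E$.

A *graph* is a table over $E$ in which every edge $v\xrightarrow{x}w$ comes with its inverse $w\xrightarrow{\bar x}v$. Paths may repeat rows. The *relators* are the words $\bar xx$, together with $\bar uu'$ for each equation $u=u'$ inside $E$. Let $\ell\ge2$ bound their lengths.

A graph is *closed* if every path spelling a relator ends where it starts. Closed graphs are deterministic, and we write $v\cdot u$ for the end of the path from $v$ spelling $u$. Every graph has a universal closed quotient, its *closure*. A *model* is a closed graph with no missing edge.

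**Definition 2.** A *derivation* from a finite graph $P$ is a sequence of graphs, starting with $P$, related by two moves:

- *attach* a fresh row by a single edge;
- *merge* the two ends of a path spelling a relator.

The images of the rows of $P$ are the *roots*. Every row is joined to a root by a path.

We now choose $P$. Its *base rows* are the input rows over $E$ and a row $(v,x)$ for each known output row $v$ and each arrow $x$ from its type into $E$. Consider an input equation ending in $E$, or an equation of $D$ ending in $E$ and applied at a known row. After evaluating the known parts, it reads $b\cdot u=b'\cdot u'$, where $b,b'$ are base rows and $u,u'$ are words in $E$. For each such equation, join $b$ to $b'$ by a new path spelling $u\bar u'$, identifying them if this word is empty. The resulting graph $P$ has $O(n+N)$ rows.

**Lemma 1.** Every terminating chase gives a derivation from $P$, with last graph $J$, and a morphism $\varphi:S\to J$ that respects base rows. In each graph of this derivation, the non-roots induce a subgraph of the non-input part of some table of the chase. Moreover, $S$ is the free model on $P$.

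*Proof.* We maintain a morphism $\varphi$ from the $E$-part of the current table to the current graph. It sends input rows to their base rows. It sends the target of an $x$-edge entering $E$ to $(v,x)$, where $v$ is the final image of the source of that edge. Each non-root has exactly one preimage, and each edge between non-roots comes from the table.

A tgd step inside $E$ is copied by an attachment, and one entering $E$ needs no move. An egd step for an arrow or equation inside $E$ is copied by a merge. Functionality of an entering arrow merges rows that already have the same image.

Any other egd step over $E$ merges the ends of two paths whose images spell $u,u'$ from $b,b'$ as above. Fold these images onto the corresponding path of $P$, one edge at a time, using the relators $\bar xx$. Each of these merges identifies a row with a root, so the invariant survives.

Since the equations hold in $S$, the graph $P$ maps to $S$. A morphism from $P$ to a model extends along the derivation, and composing with $\varphi$ extends it to $S$. The extension is unique because all rows of $P$ and $S$ are joined to base rows. ∎

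**Definition 3.** A $(p,q)$-*mesh* consists of $p$ disjoint connected sets of non-roots and $q$ disjoint connected sets of non-roots, such that each set of the first family meets each set of the second.

**Lemma 2.** If $pq>\sigma$ or $\min(p,q)\ge\tau+2$, the derivation in Lemma 1 can be chosen so that none of its graphs has a $(p,q)$-mesh.

*Proof.* A mesh has at least $pq$ rows, which settles the first case. The unions of one set from each family are connected and pairwise intersecting. By the Helly property of subtrees, some bag of any tree decomposition meets them all. That bag meets every set of one family, so it has at least $\min(p,q)$ rows. ∎

### 3.2 Bonds and Walls

For a set $Z$ of rows, let $\partial Z$ be the set of rows outside $Z$ that are adjacent to $Z$.

**Definition 4.** A *bond* is a nonempty connected set $Z$ of non-roots such that every row outside $Z$ is joined to a root by a path avoiding $Z$. The *wall* $W(Z)$ of any set $Z$ is the union of the paths of length at most $\ell$ that meet both $Z$ and its complement.

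Every row of $W(Z)$ is joined to $\partial Z$ by a path of length at most $\ell$ in $W(Z)$. A morphism $g$ maps $W(g^{-1}Z)$ into $W(Z)$.

**Lemma 3.** Let $g:J\to J'$ be a move, let $Z'$ be a bond of $J'$, and put $Z=g^{-1}Z'$.

If $g$ attaches a row $w$, then either $Z'=\{w\}$, or $Z$ is a bond with the same boundary edges as $Z'$.

If $g$ merges the ends $a,b$ of a relator path $\rho$, then, up to exchanging $a$ and $b$, one of the following holds:

1. $Z$ is a bond.
2. $Z$ is the union of disjoint, non-adjacent bonds $Z_1\ni a$ and $Z_2\ni b$.
3. $Z=Z_1\setminus Z_2$ for bonds $Z_2\subset Z_1$ with $b\in Z_2$, $a\notin Z_1$ and $\partial Z_2\subseteq Z$.

In cases 2 and 3, $W(Z)=W(Z_1)\cup W(Z_2)$, and $\rho$ lies in both walls.

*Proof.* Unless $Z'=\{w\}$, the two connectivity conditions force an attached row to lie on the same side as its neighbour. This gives the first claim.

Suppose the merged row is in $Z'$. Then the complement is unchanged, and $Z$ is connected or has two components, containing $a$ and $b$. Each component is adjacent to the complement of $Z$, so each is a bond.

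Suppose the merged row is outside $Z'$. Then $Z$ is connected. Every component of its complement contains a root, with at most one exception $Z_2$. If the exception occurs, it contains one of the merged rows, say $b$, and $a$ lies in a component with a root. The set $Z$ is adjacent to $Z_2$ and to some component with a root. Hence $Z_2$ and $Z_1=Z\cup Z_2$ are bonds.

In cases 2 and 3, the boundary edges of $Z$ are those of $Z_1$ and $Z_2$ together, and $\rho$ crosses both boundaries. ∎

**Lemma 4.** In any derivation, the wall of every bond is connected. So is $W(Z)$ in the merge case of Lemma 3.

*Proof.* We induct along the derivation, noting that $P$ has no bonds. The wall of a single attached row is connected. In all other cases, Lemma 3 and induction show that $W(Z)$ is connected. Its image lies in $W(Z')$ and contains every boundary edge of $Z'$. So $W(Z')$ is connected. ∎

### 3.3 Thin Bonds at Bounded Depth

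Fix $p,q\ge1$ and put $r=4\ell(p+q)$. Call a set $Z$ *thin* if $|\partial Z|<p$.

**Lemma 5.** Let $J$ be a graph of a derivation, and suppose $J$ has no $(p,q)$-mesh. Let $Z$ be a bond or the set of all non-roots. Define the *depth* of a row as its distance from the complement of $Z$. Then there are disjoint, pairwise non-adjacent thin bonds $Z_i\subsetneq Z$ that cover all rows of depth greater than $r$, and whose walls lie at depths from $1$ to $r$.

*Proof.* The *filling* of a connected set $A$ of non-roots is $A$ together with the components of its complement that have no root. It is a bond, and its boundary is contained in $\partial A$.

Put $d=2q\ell+1$, and let $X$ be a component of the rows of depth greater than $d$. For $j=2\ell,4\ell,\dots,2q\ell$, let $X_j\supseteq X$ be the component of the rows of depth greater than $j$. Each $X_j$ is a bond, since any row outside it can descend to depth $0$ without meeting it. Its wall is connected by Lemma 4 and lies at depths from $j-\ell+1$ to $j+\ell$. So these $q$ walls are disjoint connected sets of non-roots.

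Consider the graph induced by the rows of depth greater than $\ell$ outside $X$. Every path in it from depth $\ell+1$ to $\partial X$ meets all $q$ walls. Hence there are fewer than $p$ disjoint such paths, and by Menger's theorem some set of fewer than $p$ rows meets them all. Delete that set from $J$, take the component containing $X$, and let $A_X$ be its filling in $J$. This is a thin bond, and all its rows have depth greater than $\ell+1$.

Descending from $X$ shows that some row of $\partial A_X$ has depth at most $d$. The wall of $A_X$ is connected and is covered by the balls of radius $\ell$ about $\partial A_X$. So all of $\partial A_X$ has depth at most $d+(2\ell+1)p\le r-\ell$.

It remains to separate the sets $A_X$. If two thin sets $A,A'$ intersect or are adjacent, consider their proper subsets
$$A_0=A\setminus(A'\cup\partial A'),\qquad A_0'=A'\setminus(A\cup\partial A).$$
We have $\partial A_0\subseteq(\partial A\setminus A')\cup(\partial A'\cap A)$, and symmetrically for $A_0'$. Thus $|\partial A_0|+|\partial A_0'|\le|\partial A|+|\partial A'|$, and one of the two subsets is thin. Replace the corresponding set by that subset, and repeat until no two sets intersect or are adjacent. Every new boundary row, and every row lost from the union, belongs to an original boundary $\partial A_X$.

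Now split the sets into components and fill each component. If one component lies in the filling of another, their fillings are nested. Otherwise their fillings are disjoint and non-adjacent. Take the maximal fillings as the $Z_i$. They contain no row of depth at most $\ell+1$, and their boundaries lie at depths from $\ell+1$ to $r-\ell$. The claims follow. ∎

## 4 A Faster Left Kan Extension Algorithm

The algorithm runs a shallow chase around the input and around every small graph. It then copies the coincidences found around each small graph to the places where that graph occurs.

### 4.1 Input Specification

The input is the graph $P$ of Section 3.1 and parameters $p,q\ge1$. With $k$ the number of generating arrows, put
$$R=r+\ell+1,\qquad m=p(k+1)^\ell .$$
Let $\mathcal Q$ contain a copy of every connected closed graph with at most $m$ rows. These graphs are deterministic, so they can be listed in time $2^{O(p\log p)}$. By Lemma 4, the closure of the wall of a thin bond belongs to $\mathcal Q$.

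### 4.2 The State

The state consists of a closed graph $K_Q$ for each $Q\in\mathcal Q$, and one more for the current approximation $P_i$ to the output. To initialize $K_Q$, attach to each row of $Q$ the tree of all paths of length at most $2R+m$, and take the closure. The graph $K_{P_i}$ is initialized in the same way.

The *level* of a row of $K_Q$ is its distance from the image of $Q$, and likewise for $K_{P_i}$. Rows of level less than $2R+m$ have all their edges, and this remains true in closed quotients. We write $K^\circ$ for the subgraph of $K$ induced by the rows of level at most $R$.

### 4.3 The Algorithm

There is one action.

- **Action *share*.** Choose a graph $K$ of the state, some $Q\in\mathcal Q$, and a morphism $f:Q\to K$ whose image meets $K^\circ$. Choose rows $v,v'$ of $Q$ and words $u,u'$ of length at most $R+1$ such that $v\cdot u=v'\cdot u'$ in $K_Q$ but $f(v)\cdot u\ne f(v')\cdot u'$ in $K$. Merge these two rows of $K$ and take the closure.

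The two rows exist because the image of $f$ has level less than $R+m$.

**Algorithm 1.** Set $P_0=P$. For $i=0,1,2,\dots$:

1. Initialize the state.
2. Apply *share* until it no longer applies. We then call the state *stable*.
3. Set $P_{i+1}=K_{P_i}^\circ$. If this graph is a model, return it.

**Lemma 6.**

1. Iteration $i$ takes time $2^{O(p\log p+q)}(1+|P_i|)^{O(1)}$.
2. Every morphism from $P_i$ to a model extends to $K_{P_i}$. Any returned graph is the free model on $P$.
3. In a stable state, every morphism $f:Q\to K$ with $Q\in\mathcal Q$ whose image meets $K^\circ$ extends to a morphism $\hat f:K_Q^\circ\to K$.

*Proof.* (1) The initial state has $2^{O(p\log p+q)}(1+|P_i|)$ rows, and each action removes a row. A morphism from a connected graph to $K$ is determined by one value. So all possible actions can be searched within the stated time.

(2) We show, for $P_i$ and all $Q\in\mathcal Q$ together, that morphisms to models extend. This is clear initially. Suppose it holds before an action, and let $e$ map $K$ to a model. Then $ef$ extends to $K_Q$, so $e$ identifies the two rows being merged. Hence $e$ factors through the action.

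The extensions are unique, so all the $P_i$ have the same free model. A model is its own free model.

(3) Put $\hat f(v\cdot u)=f(v)\cdot u$ for $|u|\le R$. Stability says that this map is well defined and preserves edges. ∎

### 4.4 Completeness

We follow an unknown derivation by partial maps into the state. Each merge costs $\ell+1$ levels of accuracy, and the thin bonds let us recover them.

**Definition 5.** Let $Z$ be a set of rows of $J$, and let $j\le R$. A $j$-*chart* on $Z$ is a partial map $\pi$ from $Z\cup\partial Z$ to $K$, defined on all of $\partial Z$, such that every edge $v\xrightarrow{x}w$ with an end in $Z$ satisfies
$$\pi(v)\text{ is defined and has level at most }j\quad\Longrightarrow\quad\pi(w)=\pi(v)\cdot x .$$
A *chart* is an $R$-chart. It is *global* if $Z$ is the set of all rows.

**Proposition 2.** Let $J$ belong to a derivation from $P$ in which no graph has a $(p,q)$-mesh. Let $K$ be any graph of a stable state.

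(a) If $Z$ is a bond of $J$ and $f:W(Z)\to K$ is a morphism with values of level $0$, then $f|_{\partial Z}$ extends to a chart on $Z$.

(b) If the bond $Z$ is thin, the same holds for every morphism $f:W(Z)\to K$.

(c) If $\iota:P\to K$ is a morphism with values of level $0$, then $J$ has a global chart sending the image of each row $v$ of $P$ to $\iota(v)$.

*Proof.* We induct along the derivation, for all $K$ at once. For $J=P$ there are no bonds, and $\iota$ is a global chart. For each later graph we prove (a) and then (b) by induction on $|Z|$, and finally (c).

*Patching.* Let $Z$ and the $Z_i$ be as in Lemma 5, so that (b) is already known for each $Z_i$. Let $Y$ be the graph formed by the edges with an end in $Z$ and both ends of depth at most $r$. It contains every $W(Z_i)$.

Given a morphism $h:Y\to K$, use (b) to extend $h|_{\partial Z_i}$ to a chart on each $Z_i$, and use $h$ on the rest of $Z\cup\partial Z$. Since the $Z_i$ are non-adjacent, the result is a chart on $Z$ extending $h|_{\partial Z}$.

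An $r$-chart whose values on $\partial Z$ have level $0$ restricts to a morphism $Y\to K^\circ$, because the level of the image of a row is at most its depth. So *such an $r$-chart can be replaced by a chart with the same values on $\partial Z$.*

*Proof of (a).* Write the last move as $g:J\to J'$. Let $Z'$ be the given bond of $J'$, and put $Z=g^{-1}Z'$.

Suppose $g$ attaches $w$ by an edge $v\xrightarrow{x}w$. If $Z'=\{w\}$, then $f$ itself gives a chart. Otherwise take a chart $\pi$ on the bond $Z$. If $w\in Z'$ and $\pi(v)\in K^\circ$, extend it by $\pi(w)=\pi(v)\cdot x$.

Suppose $g$ merges the ends $a,b$ of $\rho$. The map $fg$ is a morphism from $W(Z)$ into level $0$. By induction it gives a chart on each bond $A$ listed in Lemma 3. Each such chart agrees with $fg$ on $A\cap W(Z)$. Indeed, $W(Z)$ is connected, so a row of $A\cap W(Z)$ is joined to $\partial A$ by a path in $W(Z)$ that stays in $A$ until its last row. The chart condition forces agreement along that path.

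We thus obtain a chart $\pi$ on $Z$ that agrees with $fg$ on $(Z\cup\partial Z)\cap W(Z)$. In case 1 it is the given chart. In case 2 it is the union of the two charts. In case 3 it is the restriction of the chart on $Z_1$.

Suppose $a,b\in Z$ and one of $\pi(a),\pi(b)$ has level at most $R-\ell$. We claim that $\pi(a)=\pi(b)$. If $\rho$ stays in $Z$, the chart maps it to a relator path in the closed graph $K$. If $\rho$ leaves $Z$, it lies in $W(Z)$, and $\pi(a)=fg(a)=fg(b)=\pi(b)$.

Discard the values of $\pi$ of level greater than $R-\ell$. By the claim, what remains descends to $J'$. Every edge of $J'$ lifts to $J$, and $r=R-\ell-1$, so we have an $r$-chart on $Z'$ extending $f|_{\partial Z'}$. Patching replaces it by a chart.

*Proof of (b).* If the image of $f$ misses $K^\circ$, then $f|_{\partial Z}$ is already a chart. Otherwise let $Q\in\mathcal Q$ be the closure of $W(Z)$. Apply (a) to the natural map $W(Z)\to K_Q$. The resulting chart restricts to a morphism $h:Y\to K_Q^\circ$.

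The map $f$ factors through $Q$, and by Lemma 6 it extends to $\hat f:K_Q^\circ\to K$. Patching $\hat fh$ gives the required chart.

*Proof of (c).* An attachment is handled as in (a). For a merge, the global chart satisfies $\pi(a)=\pi(b)$ whenever one of these has level at most $R-\ell$. So it descends to a global $r$-chart. Keep its values on the roots, and patch on the set of all non-roots. ∎

**Proof of Theorem 1.** Choose $p,q$ as in Lemma 2, and let $\varphi:S\to J$ be as in Lemma 1. Consider $K=K_{P_i}$ in a stable state. Lemma 6 gives a morphism $e:K\to S$. Proposition 2(c), applied to the natural map $P\to K$, gives a global chart $\pi$ on $J$.

The map $\pi\varphi e$ fixes the images of the base rows. Every row of $K^\circ$ is joined to one of these by a path in $K^\circ$. By the chart condition, $\pi\varphi e$ therefore fixes all of $K^\circ$. Thus $P_{i+1}=K^\circ$ embeds in $S$ and has at most $N$ rows.

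Each iteration supplies all edges at the rows of $P_i$. So Algorithm 1 returns within $N+1$ iterations, in total time $2^{O(p\log p+q)}(n+N)^{O(1)}$.

To remove the parameters, interleave runs $s=1,2,\dots$, giving run $s$ a share $2^{-s}$ of the time. Run $s$ uses $q=s$ and the largest $p$ with $p\log p\le s$. By Lemma 6, every returned answer is correct. Lemma 2 applies for some $s=O(\tau\log\tau)$. It also applies for some $s=O(\sqrt{\sigma\log\sigma})$, since $pq=\Theta(s^2/\log s)$. Treating the components of $D$ in order completes the proof. ∎

## 5 Lower Bounds

In this section we:

- turn Horn rules into small cancellation relators (Section 5.1); and,
- use these rules to simulate machines that compute with permutations (Section 5.2); and,
- program those machines to prove Theorem 2 (Section 5.3).

### 5.1 Rules as Relators

Take a finite alphabet, some of whose letters are called *flags*. A *rule* $a,b\Rightarrow h$ consists of distinct flags $a,b$ and a nonempty reduced word $h$ that neither begins nor ends with $a^{\pm1}$ or $b^{\pm1}$. A graph *obeys* the rule at a row if, whenever that row has an $a$-loop and a $b$-loop, $h$ spells a closed path there.

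Number the rules $i=1,2,\dots$, let $H$ bound the lengths of their heads $h$, and put $\kappa=H+60$. For rule $i$, put $e=i\kappa$ and impose the equation
$$a^{e+1}b\,a^{e+2}b\cdots a^{e+\kappa}b=h. \tag{1}$$
Let $G$ be the resulting group presentation.

The relator of (1) is cyclically reduced and has length greater than $60e$. Call its subwords $ba^{e+j}b$ with $2\le j\le\kappa$, and their inverses, *markers*. The exponents are distinct and exceed $H$, so each marker has just one position among the cyclic relators and their inverses. A subword of the cyclic relator with no marker has length at most $3(e+\kappa)+H+2\le7e$. Hence $G$ satisfies $C'(1/8)$, and any subword longer than one eighth of a relator contains a marker.

We use Greendlinger's lemma [13, Theorem V.4.4]: in a $C'(1/8)$ presentation, every nonempty freely reduced word equal to $1$ contains more than $5/8$ of a cyclic permutation of a relator or its inverse. As before, $\ell$ bounds the lengths of the relators.

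**Lemma 7.** Let $P$ be an input graph for $F_G$, and let $j\ge1$. Let $\Gamma\supseteq P$ be a deterministic graph, possibly infinite, whose flag edges are all loops. Suppose $\Gamma$ obeys every rule at every row within distance $8(j+\ell)$ of $P$. If two flag-free paths of length at most $j$ start in $P$ and end at different rows of $\Gamma$, then they also end at different rows of $B_j$.

*Proof.* Consider pairs $(v,g)$ with $v\in P$ and $g\in G$. Write $(v,g)\sim(v',g')$ if some geodesic word for $gg'^{-1}$ spells a path from $v$ to $v'$ in $\Gamma$. This relation is reflexive, symmetric and invariant under right multiplication.

We claim that it is transitive on the pairs with $|g|\le j+\ell$. Suppose $(v,g)\sim(v',g')\sim(v'',g'')$, and let $c$ be a geodesic for $gg''^{-1}$. Among the reduced words $w$ that equal $c$ in $G$ and spell a path from $v$ to $v''$, choose one minimizing the freely reduced length of $wc^{-1}$. Concatenating the two given paths shows that this minimum is at most $6(j+\ell)$. So $|w|\le8(j+\ell)$.

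Suppose $w\ne c$. By Greendlinger's lemma, the reduced form of $wc^{-1}$ contains a subword $s_1s_2$ making up more than $5/8$ of a cyclic relator $s_1s_2s_3$. Here $s_1$ comes from $w$, and $s_2$, which may be empty, comes from $c^{-1}$. Since $c$ is geodesic, $s_2$ is at most half the relator. So $s_1$ contains a marker.

The row where this marker is read has both flag loops. The rule is obeyed there, so the whole relator spells a closed path, and by determinism $s_1$ runs along it. Replacing $s_1$ in $w$ by $s_3^{-1}s_2^{-1}$ gives another path from $v$ to $v''$ and shortens the reduced form of $wc^{-1}$. This contradiction proves the claim.

Let $\Omega$ be the graph of classes of pairs with $|g|\le j$, with an $x$-edge from $[v,g]$ to $[v,gx]$ whenever $|g|,|gx|\le j$. By invariance and transitivity, a path from $[v,g]$ spelling a word $u$ of length at most $\ell$ ends in a class of pairs related to $(v,gu)$. Hence $\Omega$ is closed. Single letters are geodesic, so $P$ maps to $\Omega$. All words of length at most $j$ can be followed from $P$, so $B_j$ maps to $\Omega$ too.

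Finally, suppose the flag-free words $u,u'$ lead from $v,v'$ to the same row of $B_j$. Then $(v,u)\sim(v',u')$. A reduced flag-free word contains no marker, so the use of Greendlinger's lemma above shows that it is the only geodesic for its value. Thus the reduced form of $uu'^{-1}$ spells a path from $v$ to $v'$ in $\Gamma$. By determinism, the two given paths end at the same row of $\Gamma$. ∎

### 5.2 Permutation Machines

**Definition 6.** A *permutation machine* has finitely many states, each existential, universal or accepting. It has finitely many registers, including a test register $y$. The registers hold permutations of a finite set $U$ with a base point $o$.

The machine has a finite set $\Delta$ of transitions $\delta=(s,\epsilon,(w_x)_x,s')$, where $\epsilon$ is a sign and each $w_x$ is a reduced group word in the registers. The transition is enabled in state $s$ if $\epsilon=+$ and $o\cdot y=o$, or if $\epsilon=-$ and $o\cdot y\ne o$. It simultaneously replaces each register $x$ by the value of $w_x$, and it enters state $s'$. A universal state has exactly two transitions of each sign.

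A *winning tree* is a finite nonempty prefix-closed set of runs in which every run ending in an existential state has a one-step extension, and every run ending in a universal state has both.

**Lemma 8.** For every permutation machine with $|\Delta|\ge2$ there is a finite $C'(1/8)$ presentation $G$ with the following property. From an initial configuration with $|U|\ge2$ one can compute, in polynomial time, an input for $F_G$ with $O(|U|)$ elements such that:

1. If there is a winning tree with $T$ nodes, then $N=1$, $\tau=O(|U|)$ and $\lambda=O(T|U|)$.
2. If there is no winning tree, then the output is not a single row.
3. If no run shorter than $T$ reaches an accepting state, then, for large $T$, the parallel chase creates $2^{\Omega(T)}$ rows.

*Proof.* Add a constant register holding a cycle through all of $U$. The letters are the registers, a letter $t_\delta$ for each transition, and the flags. The flags are the states together with $\mathsf{Live}$, $\mathsf{Base}^\pm$, $\mathsf{Test}^\pm$, $\mathsf{In}_\delta$, $\mathsf{Win}_\delta$, $\mathsf{Win}$ and $\mathsf{Start}$.

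In the following table, $\delta=(s,\epsilon,(w_x)_x,s')$ ranges over transitions, $x$ over registers and $\eta$ over signs. Each listed head gives a separate rule.

| | Premises | Heads |
|---|---|---|
| R1 | $\mathsf{Live},\mathsf{Base}^\eta$ | $t_\delta xt_\delta^{-1}w_x^{-1}$ |
| R2 | $\mathsf{Live},\mathsf{Base}^\eta$ | $t_\delta\mathsf{Live}\,t_\delta^{-1}$, $\ t_\delta\mathsf{Base}^\eta t_\delta^{-1}$, $\ y^{-1}\mathsf{Test}^\eta y$ |
| R3 | $s,\mathsf{Test}^\epsilon$ | $t_\delta s't_\delta^{-1}$, $\ t_\delta\mathsf{In}_\delta t_\delta^{-1}$ |
| R4 | an accepting state, $\mathsf{Live}$ | $\mathsf{Win}$ |
| R5 | $\mathsf{In}_\delta,\mathsf{Win}$ | $t_\delta^{-1}\mathsf{Win}_\delta t_\delta$ |
| R6 | $\mathsf{Win}_\delta,\mathsf{Live}$, if $s$ is existential | $\mathsf{Win}$ |
| R7 | $\mathsf{Win}_\delta,\mathsf{Win}_{\delta'}$, if $\delta\ne\delta'$ have the same universal source and sign | $\mathsf{Win}$ |
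| R8 | $\mathsf{Win},\mathsf{Start}$ | every other letter |

Define a graph $\Gamma$ with rows $U\times\Delta^*$. The rows with a given second coordinate form a *layer*. The $t_\delta$-edge from $(u,\alpha)$ goes to $(u,\alpha\delta)$. Within layer $\alpha$, each register acts by its contents after the substitutions of $\alpha$, whether or not $\alpha$ is a run.

Every row has a $\mathsf{Live}$ loop. The row $(u,\alpha)$ has a $\mathsf{Base}^+$ loop if $u=o$, and a $\mathsf{Base}^-$ loop otherwise. It has a $\mathsf{Test}^+$ loop if its $y$-edge goes to $(o,\alpha)$, and a $\mathsf{Test}^-$ loop otherwise. If $\alpha$ is a run, then $(o,\alpha)$ also has the following loops:

- its final state;
- $\mathsf{In}_\delta$ if $\alpha$ ends with $\delta$, and $\mathsf{Start}$ if $\alpha$ is empty;
- $\mathsf{Win}$ if its final configuration has a winning tree;
- $\mathsf{Win}_\delta$ if $\alpha\delta$ is a run whose final configuration has a winning tree.

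The graph $\Gamma$ is deterministic and obeys R1–R7 everywhere. Let the input $P$ be the initial layer, with its register edges and its loops for $\mathsf{Live}$, $\mathsf{Base}^\pm$, $\mathsf{Start}$ and the initial state. It is connected.

(2) If there is no winning tree, then $\Gamma$ also obeys R8. By Lemma 7, applied to paths of length zero, the parallel chase never merges two rows of $P$.

(3) Delete all $\mathsf{Win}$ and $\mathsf{Win}_\delta$ loops from $\Gamma$. Only R4 can now fail, and only at distance at least $T$ from $P$. Apply Lemma 7 with $j=\lfloor T/8\rfloor-\ell-1$. The paths from $o$ spelling words of length $j$ in the letters $t_\delta$ end at distinct non-input rows of $B_j$. There are at least $2^j$ such paths.

(1) We describe a chase. Whenever it attaches a row $w$ to $v$ by $x$, it also attaches a row to $w$ by $\bar x$ and merges that row with $v$. In this way every edge gets its inverse. The chase first loads the edges of $P$ using the input equations, which creates $O(|U|)$ temporary rows.

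To *fire* a rule at a row with both premise loops, follow $h$, creating any missing edges, and merge the end with the start by (1). Suppose the table is a subgraph of $\Gamma$ that lacks just one edge of this closed path, and the path uses that edge once. Then the fresh rows fold onto existing ones. The net effect is to add that edge, at a cost of $O(1)$ temporary rows.

Go down the winning tree, attaching the rows of each layer and firing the instances of R1–R3 that supply its edges. Then go up the tree, firing R4–R7. Each firing has the form just described, so this creates $O(T|U|)$ rows. Throughout, the table has a tree decomposition whose bags consist of a layer, its parent layer and the temporary rows.

The input row $o$ now has loops $\mathsf{Win}$ and $\mathsf{Start}$. Use R8 to give it a loop for every letter. Functionality then merges any neighbour of $o$ into $o$, and we repeat this until one row remains. Each of these merges only deletes a row from the non-input part, so the treewidth stays $O(|U|)$. ∎

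### 5.3 Programming the Machines

Reserve a point $o'\ne o$ of $U$ and a constant register $\theta=(o\ o')$. A *pointer* is a register $x$ that fixes $o'$, and it *points at* $o\cdot x$. The following operations take $O(1)$ transitions.

- To move a pointer $x$ along a permutation $z$ that fixes $o'$, replace $x$ by $xz$.
- To compare pointers $x,x'$, load $xx'^{-1}$ into $y$. To test whether $z$ fixes the target of $x$, load $xzx^{-1}$ into $y$.
- To form the transposition of two distinct targets $u,u'$, note that $x^{-1}\theta x=(u\ o')$ when $x$ points at $u$, and that $(u\ u')=(u\ o')(u'\ o')(u\ o')$.

**Lemma 9.** An alternating multitape Turing machine using space $O(\nu)$ on inputs of length $\nu$ can be simulated by a permutation machine with $|U|=O(\nu/\log\nu)$ and $O(1)$ transitions per step. The initial configuration is computable in polynomial time.

*Proof.* Replace each tape by two binary stacks. Put $d=\max(2,\lfloor\frac12\log\nu\rfloor)$. Besides $o$ and $o'$, the set $U$ contains the binary strings of length at most $d$ and $O(\nu/d)$ cells $c_0,c_1,\dots$.

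Constant registers provide the successor of a cell and the maps $z\mapsto z0$ and $z\mapsto z1$ on strings shorter than $d$, each extended to a permutation fixing $o'$. Two more move exactly the strings of length $d$ and exactly the strings ending in $0$, so these properties can be tested. Constant pointers mark $c_0$ and the empty string.

Write a stack as $z_1\cdots z_hz$, where $|z_i|=d$ and $|z|\le d$. Represent it by pointers to $z$ and $c_h$, and by the register
$$\beta=(c_1\ z_1)(c_2\ z_2)\cdots(c_h\ z_h).$$
The first $h-1$ factors fix $c_h$, so $c_h\cdot\beta=z_h$.

A push or a pop normally just moves the pointer to $z$. Before a push with $|z|=d$, multiply $\beta$ on the right by $(c_{h+1}\ z)$, advance the cell pointer, and reset $z$ to the empty string. Before a pop with $z$ empty and $h>0$, set $z=c_h\cdot\beta$, multiply $\beta$ on the right by $(c_h\ z)$, and move the cell pointer back. ∎

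**Proof of Theorem 2.** We describe three permutation machines. Their disjoint union is a single machine, and Lemma 8 turns it into a single presentation $G$.

(a) By the time hierarchy theorem [12], some language is decidable in time $2^{O(\nu)}$ but not in time $O(2^\nu)$ on multitape Turing machines. Alternating linear space equals deterministic time $2^{O(\nu)}$ [9], so Lemma 9 applies to this language.

By Lemma 8, we can map each string of length $\nu$, in polynomial time, to an input for $F_G$. For strings in the language, $N=1$ and $\tau=O(\nu/\log\nu)$, so $\tau\log\tau\le C\nu$ for a constant $C$. For all other strings, the output is not a single row.

Given an algorithm with the bound in (a), run it for $2^{cC\nu}\nu^{O(1)}$ steps, and accept if it outputs a single row. This decides the language. For small $c$ it contradicts the choice of the language, even allowing a polynomial overhead for a change of machine model.

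(b) Apply Lemma 9 to a deterministic machine that counts to $2^\nu$ in binary and then accepts. Its run has length $\Theta(2^\nu)$. Parts 1 and 3 of Lemma 8 give the stated bounds.

(c) Given a 3-CNF with $M$ clauses, let $U$ contain $o$, $o'$, the literals, the occurrences of literals, and a twin of each occurrence. Constant registers step through the literals, step through the occurrences in clause order, and exchange twins. A further constant register has one cycle for each literal, passing through that literal and its occurrences. A register $\mu$ starts as the identity.

For each variable, the machine guesses one of its literals and goes once around that literal's cycle. At each occurrence it multiplies $\mu$ by the transposition of that occurrence with its twin. It then guesses one occurrence in each clause and checks that $\mu$ moves it. There is an accepting run exactly when the formula is satisfiable, and that run has length $O(M)$.

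Since $|U|=O(M)$, Lemma 8 gives $N=1$ and $\lambda=O(M^2)$ for satisfiable formulas. For unsatisfiable formulas the output is not a single row. Running the assumed algorithm with the corresponding time limit proves both claims. ∎

## 6 Conclusion: Left Kan Extensions Beyond the Parallel Chase

For fixed schemas with invertible cycles, the worst-case cost of a left Kan extension in terms of the treewidth of its best chase is $2^{\Theta(\tau\log\tau)}$, up to polynomial factors in the input and output sizes. The parallel chase can miss this bound by an exponential, because it repeats the same local computation in many places. Sharing those computations removes the loss. Algorithm 1 lists all small graphs in advance, so its constants are large, and we make no claim about its speed in practice.

Two questions remain open. First, our limit on improving the square root is conditional, and the reduction from 3-SAT leaves a factor of $\sqrt{\log\sigma}$ in the exponent. Second, Theorem 1 uses inverses to continue a chart along an edge in both directions. We do not know whether a bound subexponential in $\sigma$ holds for every fixed finitely presented category.
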